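# Doubly nonnegative and completely positive relaxations coincide for quadratic optimization problems with rank-one couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Kojima and Toh proved that the doubly nonnegative (DNN) and completely positive (CPP) relaxations of a quadratic optimization problem (QOP) have the same value if its sparsity graph is block-clique with cliques of size at most 4. We show that sparsity is not needed. It suffices that the data can be cut, along off-diagonal blocks of rank at most one, into pieces that have order at most 4 or a balanced sign pattern. The blocks may be dense and may contain both signs. The proof realizes a DNN matrix in a self-dual cone and takes positive and negative parts there. We also extend the clique-tree recursion to linking variables of unrestricted sign. Finally, we give necessary and sufficient conditions for the equivalence in terms of rank bounds and, for grouped variables, in terms of signed graphs and linear equations.

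## 1 Introduction

Many nonconvex QOPs have exact CPP reformulations [3]. These are intractable in general, so one solves their DNN relaxations instead. It is therefore useful to know which structures make this second step lossless.

We use the conic optimization problem (COP) of Kim, Kojima and Toh [11]. For symmetric $n\times n$ matrices $Q^p$ and a cone $\mathbb K$, let
$$
\mathrm{COP}(\mathbb K):\quad \zeta(\mathbb K)=\inf\left\{\langle Q^0,X\rangle:\begin{array}{l}X\in\mathbb K,\ X_{11}=1,\\ \langle Q^p,X\rangle=0\ (p\in I_{\rm eq}),\\ \langle Q^p,X\rangle\le0\ (p\in I_{\rm ineq})\end{array}\right\}.
$$
The cone $\Gamma^n=\{xx^T:x\ge0\}$ gives a QOP. Its convex hull $\mathbb{CPP}^n$ and the cone $\mathbb{DNN}^n$ of entrywise nonnegative positive semidefinite matrices give the two relaxations.

Theorem 3.1 of [11] gives $\zeta(\mathbb{DNN}^n)=\zeta(\mathbb{CPP}^n)$ when the data are supported on a block-clique graph with cliques of size at most 4. Theorems 4.4 and 4.5 there also admit convex and linear subproblems.

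The closest related results concern zero patterns or signs.

- Shaked-Monderer [17], Hogben and Shaked-Monderer [8] and Drury [6] studied the graphs on which every copositive matrix is *SPN*, that is, positive semidefinite plus nonnegative.
- Blekherman, Dey, Dunbar and Kocuk [2] proved this property for matrices with ordered off-diagonal entries. Their induction needs a row whose off-diagonal entries have one sign.
- Kojima, Kim and Arima [12] developed a local-to-global theory for semidefinite relaxations and applied it to cliques that share at most one variable.

Our purpose is to replace a shared variable by a shared *linear form*. Two sets of variables $x$ and $y$ may then interact through any product $(a^Tx)(b^Ty)$. We obtain the following results.

1. The equivalence holds for *decomposable* data, defined through such rank-one cuts (Theorem 3.6). This class contains the block-clique class of [11]. It also contains matrices of every order $n\ge5$ with no zero entry and with both signs off the diagonal in every row.
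2. The recursion of [11] extends to linking variables of unrestricted sign (Theorem 4.1).
3. The resulting conditions are necessary and sufficient in three settings (Theorems 5.1, 5.4 and 5.5). For example, the bound 4 on the blocks of a graph is not necessary for ordinary sparsity, as cycles show [17]. It becomes necessary once vertices stand for linear forms.

The difficulty is that $a^Tx$ can change sign, while the DNN relaxation has no variables for its positive and negative parts. We show that it contains these parts implicitly. The known tools we use are:

- (a) Diananda's theorem for order at most 4 [5];
- (b) extension to self-dual cones [1] and Moreau's decomposition [14];
- (c) the sign argument of Kim and Kojima [10], see also [18];
- (d) decomposition along cuts of rank one, an idea from graph theory [4, 15].

Section 2 collects preliminaries, and Section 3 proves the main theorem. Section 4 treats correlative sparsity, and Section 5 proves the converse results. Examples and remarks follow in Sections 6 and 7.

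## 2 Preliminaries

### 2.1 Notation and symbols

Let $N=\{1,\dots,n\}$, and let $\mathbb S^n$ be the space of real symmetric matrices of order $n$. We write $A_{S,T}$ for a submatrix and $A_S$ for $A_{S,S}$. For real $t$, put $t_\pm=\max\{\pm t,0\}$.

The dual cones of $\mathbb{CPP}^n$ and $\mathbb{DNN}^n$ consist of the copositive and the SPN matrices, respectively. They coincide for $n\le4$ [5]. The Horn matrix of order 5 is copositive but not SPN [7].

The graph of $A$ has an edge $ij$ when $i\ne j$ and $A_{ij}\neq0$. A *block* of a graph is a maximal connected subgraph that has no cut vertex of its own.

### 2.2 Decomposable matrices

**Definition 2.1.** Let $A\in\mathbb S^n$.

- A *split* of $A$ is a partition $(S,T)$ of $N$ with $\operatorname{rank}A_{S,T}<\min\{2,|S|,|T|\}$.
- $A$ is *balanced* if $DAD$ has nonpositive off-diagonal entries for some diagonal $D$ with diagonal entries $\pm1$.
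- $A$ is *decomposable* if every principal submatrix of order at least 5 is balanced or has a split.

**Lemma 2.2.** *Each of the following conditions implies that $A$ is decomposable.*

(i) *Every block of the graph of $A$ has at most 4 vertices or indexes a balanced submatrix.*

(ii) *For every five-element set $U\subset N$ there is a set $S\subset N$ with $\operatorname{rank}A_{S,N\setminus S}<\min\{|U\cap S|,|U\setminus S|\}$.*

(iii) *There is a tree with leaf set $N$ and degrees at most 4 such that $\operatorname{rank}A_{S,T}\le1$ whenever deleting an edge divides the leaves into $S$ and $T$.*

*Proof.* Let $J\subset N$ with $|J|\ge5$.

(i) If the graph of $A_J$ is disconnected, then $A_J$ has a split. If it is 2-connected, it lies in one block, so $A_J$ is balanced. Otherwise a cut vertex $v$ divides the other vertices into two nonempty sets with no edge between them. Adding $v$ to the smaller set gives a split.

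(ii) Choose $U\subset J$. Then $(J\cap S,J\setminus S)$ is a split of $A_J$.

(iii) Given $U$, choose a centroid, that is, a node whose removal leaves at most two elements of $U$ in each component. It is not a leaf. At most four components share the five elements, so one of them contains exactly two. Hence (ii) holds. ∎

### 2.3 Self-dual cones

For vectors $s=(s_1,\dots,s_n)$ in a Euclidean space $H$, let $G(s)=(\langle s_i,s_j\rangle)_{i,j}$. A cone $K\subset H$ is *self-dual* if $K=\{v:\langle v,k\rangle\ge0\text{ for all }k\in K\}$.

**Lemma 2.3** (see [1]). *Vectors with pairwise nonnegative inner products lie in a common self-dual cone.*

*Proof.* By Zorn's lemma they lie in a maximal set $K$ with pairwise nonnegative inner products. This set is contained in its dual. Any vector of the dual could be added to it, so the two are equal. ∎

Thus the DNN matrices are exactly the Gram matrices of vectors in self-dual cones.

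By Moreau's theorem [14], each $v\in H$ has a unique representation
$$v=v_+-v_-,\qquad v_\pm\in K,\qquad\langle v_+,v_-\rangle=0 .$$
Moreover, $\|v_-\|=\operatorname{dist}(v,K)$ and $\|v_+\|=\operatorname{dist}(v,-K)$. By uniqueness, the two parts of $\alpha v_+-\beta v_-$ are $\alpha v_+$ and $\beta v_-$ whenever $\alpha,\beta\ge0$.

### 2.4 CPP reformulations

The next lemma is a form of Burer's theorem [3]; see [11, Lemma 2.3]. It covers linear equality, complementarity and binary constraints.

**Lemma 2.4.** *Let $I_{\rm ineq}=\emptyset$, and let $Q^p$ be copositive for $p\in I_{\rm eq}$. Assume that $x^TQ^0x\ge0$ whenever $x\ge0$, $x_1=0$ and $x^TQ^px=0$ $(p\in I_{\rm eq})$. Then $\zeta(\Gamma^n)=\zeta(\mathbb{CPP}^n)$.*

*Proof.* We may assume $\zeta(\Gamma^n)>-\infty$. Write a feasible CPP matrix as a sum of terms $xx^T$ with $x\ge0$. By copositivity, each term satisfies the homogeneous equalities. Its objective value is nonnegative if $x_1=0$, and at least $x_1^2\zeta(\Gamma^n)$ otherwise. The numbers $x_1^2$ sum to 1. ∎

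## 3 Exploiting rank-one couplings in the aggregated data

### 3.1 Transferable matrices

To make an induction possible, we strengthen the property "copositive implies SPN". A *two-sided form with matrix $A$* is a function
$$f(t)=t^TAt+\sum_i\big(\alpha_i(t_i)_+^2+\beta_i(t_i)_-^2\big)\qquad(t\in\mathbb R^n)$$
with real $\alpha_i,\beta_i$. It is *separable* if $A$ is diagonal, and *positive* if $f(t)>0$ for $t\ne0$. For a self-dual cone $K\subset H$, define
$$f_K(s)=\langle A,G(s)\rangle+\sum_i\big(\alpha_i\|(s_i)_+\|^2+\beta_i\|(s_i)_-\|^2\big)\qquad(s\in H^n).$$
Since $\|v\|^2=\|v_+\|^2+\|v_-\|^2$, moving diagonal terms between $A$ and $\alpha,\beta$ does not change $f_K$.

**Definition 3.1.** A matrix $A$ is *transferable* if every two-sided form $f\ge0$ with matrix $A$ satisfies $f_K\ge0$ for all self-dual cones $K$.

It suffices to test positive forms, since we can add $\varepsilon\|t\|^2$ and let $\varepsilon\to0$. Transferability does not depend on the diagonal of $A$. It is preserved by direct sums and by $A\mapsto DAD$ for nonsingular diagonal $D$.

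It also passes to principal submatrices. Indeed, a positive form in some of the variables extends to a positive form with matrix $A$ if the other variables receive large diagonal coefficients.

**Lemma 3.2.** *Balanced matrices and matrices of order at most 4 are transferable.*

*Proof.* If $A$ is balanced, we may assume $A_{ij}\le0$ for $i\ne j$. Put $p_i=\|(s_i)_+\|$ and $q_i=\|(s_i)_-\|$. Then $\langle s_i,s_j\rangle\le p_ip_j+q_iq_j$, with equality for $i=j$. Hence $f_K(s)\ge f(p)+f(-q)\ge0$.

Now let $n\le4$, and let $f$ be positive. After changing signs of variables and the diagonal of $A$, we have $f(t)=t^TAt+\sum_i\delta_i(t_i)_-^2$ with $\delta_i\ge0$. Put $\Delta=\operatorname{diag}(\delta)$ and
$$g(t,x)=t^TAt+(t-x)^T\Delta(t-x).$$
Then $g(t,x)\ge f(t)$ for $x\ge0$. Taking $x=0$ shows that $M=A+\Delta$ is positive definite. Completing the square gives
$$g(t,x)=(t-M^{-1}\Delta x)^TM(t-M^{-1}\Delta x)+x^TBx,\qquad B=\Delta-\Delta M^{-1}\Delta .$$
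Taking $t=M^{-1}\Delta x$ shows that $B$ is copositive. By Diananda's theorem, $B$ is SPN.

This identity of quadratic forms remains valid for vectors, with inner products in place of products. Substitute $s_i$ for $t_i$ and $(s_i)_+$ for $x_i$. The left side becomes $f_K(s)$, and both terms on the right are nonnegative. ∎

The next lemma is the main step. It imposes no sign condition on $a$ or $b$.

**Lemma 3.3.** *Let $a,b\ne0$ and*
$$A=\begin{pmatrix}B&ab^T\\ ba^T&C\end{pmatrix},\qquad A'=\begin{pmatrix}B&a\\a^T&0\end{pmatrix},\qquad A''=\begin{pmatrix}C&b\\b^T&0\end{pmatrix}.$$
*If $A'$ and $A''$ are transferable, then so is $A$.*

*Proof.* Write a positive two-sided form with matrix $A$ as
$$f(x,y)=f_1(x)+f_2(y)+2(a^Tx)(b^Ty).$$
Since $f_2$ is positive, the minima $\gamma_\pm=\min\{f_2(y):b^Ty=\pm1\}$ exist and are positive. Put
$$\varphi(\tau)=\gamma_+\tau_+^2+\gamma_-\tau_-^2,\qquad \psi(z)=z_+^2/\gamma_++z_-^2/\gamma_-,$$
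and consider the two-sided forms
$$g(x,\tau)=f_1(x)+2\tau\,a^Tx+\varphi(\tau),\qquad h(y,z)=f_2(y)-2z\,b^Ty+\psi(z).$$

We have $g(x,\tau)=\min\{f(x,y):b^Ty=\tau\}\ge0$. We also have $h\ge0$, because $f_2(y)\ge\varphi(b^Ty)$ and $2z\tau\le\varphi(\tau)+\psi(z)$. The matrix of $g$ is $A'$, and that of $h$ is $A''$ up to the sign of $z$. Therefore $g_K\ge0$ and $h_K\ge0$.

Now let $x$ and $y$ be tuples of vectors in $H$, and choose
$$\tau=\sum_jb_jy_j,\qquad z=\gamma_+\tau_+-\gamma_-\tau_- .$$
Then $z_\pm=\gamma_\pm\tau_\pm$, so $\langle z,\tau\rangle=\varphi_K(\tau)=\psi_K(z)$. Consequently $h_K(y,z)=(f_2)_K(y)-\varphi_K(\tau)$, and
$$f_K(x,y)=g_K(x,\tau)+h_K(y,z)\ge0 .\qquad∎$$

**Proposition 3.4.** *Every decomposable matrix is transferable.*

*Proof.* We use induction on $n$. By Lemma 3.2, we may assume that $A$ has a split $(S,T)$. If $A_{S,T}=0$, then $A$ is a direct sum of smaller decomposable matrices.

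Otherwise $A_{S,T}=ab^T\neq0$ and $|S|,|T|\ge2$. Choose $j\in T$ with $b_j\ne0$. Up to diagonal entries and the scaling of one index, $A'$ is the proper principal submatrix $A_{S\cup\{j\}}$. It is therefore transferable. The same holds for $A''$, and Lemma 3.3 applies. ∎

### 3.2 Equivalence of the relaxations

**Lemma 3.5.** *Suppose that all nonnegative combinations of $A^1,\dots,A^m\in\mathbb S^n$ are transferable. For every self-dual $K\subset H$ and every $s\in H^n$, there are finitely many $t^k\in\mathbb R^n$ such that, for all $p$ and $i$,*
$$\sum_k(t^k)^TA^pt^k\le\langle A^p,G(s)\rangle,\qquad \sum_k(t^k_i)_\pm^2=\|(s_i)_\pm\|^2 .$$
*In particular, $t_i^k\ge0$ for all $k$ whenever $s_i\in K$.*

*Proof.* Let $\Phi(t)\in\mathbb R^{m+2n}$ list the numbers $t^TA^pt$, $(t_i)_+^2$ and $(t_i)_-^2$. Let $\Phi_K(s)$ list the corresponding right sides above.

Let $\mathcal C$ be the convex cone generated by $\{\Phi(t):\|t\|=1\}$ and the first $m$ unit vectors. The last $2n$ coordinates of $\Phi(t)$ sum to $\|t\|^2$. Hence the generators form a compact set whose convex hull misses 0, and $\mathcal C$ is closed.

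A linear functional that is nonnegative on $\mathcal C$ has nonnegative first coefficients $\lambda_1,\dots,\lambda_m$. Its composition with $\Phi$ is a two-sided form $f\ge0$ with matrix $\sum_p\lambda_pA^p$. Its value at $\Phi_K(s)$ is $f_K(s)\ge0$. By the separation theorem, $\Phi_K(s)\in\mathcal C$. ∎

**Theorem 3.6.** (i) *Every decomposable copositive matrix is SPN.*

(ii) *Assume that $\sum_p\lambda_pQ^p$ is decomposable, or merely transferable, for all real $\lambda$ with $\lambda_p\ge0$ $(p\in\{0\}\cup I_{\rm ineq})$. Then for each feasible solution of $\mathrm{COP}(\mathbb{DNN}^n)$ there is a feasible solution of $\mathrm{COP}(\mathbb{CPP}^n)$ with the same diagonal and no larger objective value. Hence*
$$\zeta(\mathbb{DNN}^n)=\zeta(\mathbb{CPP}^n).$$

(iii) *If the assumptions of Lemma 2.4 also hold, this common value is $\zeta(\Gamma^n)$.*

*Proof.* Write $X\in\mathbb{DNN}^n$ as $G(s)$, with all $s_i$ in a self-dual cone. By Proposition 3.4, we may use Lemma 3.5. The vectors it produces are nonnegative, so $Y=\sum_kt^k(t^k)^T$ is CPP and has the same diagonal as $X$.

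For (i), apply the lemma to the given matrix $A$. It yields $\langle A,X\rangle\ge\langle A,Y\rangle\ge0$ for every DNN matrix $X$.

For (ii), apply it to $Q^p$ $(p\in\{0\}\cup I_{\rm ineq})$ and $\pm Q^p$ $(p\in I_{\rm eq})$. Assertion (iii) then follows from Lemma 2.4. ∎

If the data are supported on a block-clique graph with cliques of size at most 4, every linear combination satisfies Lemma 2.2(i). Thus Theorem 3.6 contains the identities among $\zeta(\mathbb{DNN}^n)$, $\zeta(\mathbb{CPP}^n)$ and $\zeta(\Gamma^n)$ in [11, Theorem 3.1].

## 4 Exploiting correlative sparsity with free linking variables

We now impose nonnegativity only on a set $P\subset N$ with $1\in P$. Let
$$\Gamma_P=\{xx^T:x_P\ge0\},\qquad \mathbb{DNN}_P=\{X\succeq0:X_{ij}\ge0\ (i,j\in P)\}.$$
A linear equation $c^Tx=0$ is imposed as $\langle cc^T,X\rangle=0$. If such equations determine the free variables, say $x=Lx_P$, then every feasible $X$ equals $LX_PL^T$. In that case $\mathrm{COP}(\mathbb{DNN}_P)$ is the ordinary DNN relaxation of a QOP in $x_P$, which is usually dense.

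### 4.1 The recursion

Let $C_1,\dots,C_\ell$ be the maximal cliques of a connected block-clique graph on $N$. As in [11, Lemma 2.1], number them so that $k_1=1\in C_1$ and
$$(C_1\cup\dots\cup C_{r-1})\cap C_r=\{k_r\}\qquad(r\ge2).$$
Call $j\ge2$ a *child* of the least $r$ with $k_j\in C_r$.

Assume that $Q^0=\sum_rR^r$ with $R^r$ supported on $C_r$. Assume also that each homogeneous constraint is assigned to a clique containing its support. Let $\Omega_r\subset\mathbb R^{C_r}$ be the cone defined by the constraints assigned to $C_r$ and by $x_{P\cap C_r}\ge0$. For $r=\ell,\dots,1$, define
$$f_r(x)=x^TR^rx+\sum_{j\text{ child of }r}\big(\eta_j^+(x_{k_j})_+^2+\eta_j^-(x_{k_j})_-^2\big),$$
$$\eta_r^\pm=\inf\{f_r(x):x\in\Omega_r,\ x_{k_r}=\pm1\},$$
where $\inf\emptyset=\infty$ and $\infty\cdot0=0$. This is the recursion of [11] with two coefficients in place of one. Such pairs of coefficients are familiar from constrained linear-quadratic control [9].

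We assume that each $f_r$ is bounded below on $\Omega_r\cap\{x_{k_r}=\sigma\}$ for $\sigma=-1,0,1$. By homogeneity,
$$f_r(x)\ge\eta_r^+(x_{k_r})_+^2+\eta_r^-(x_{k_r})_-^2\qquad(x\in\Omega_r).\tag{1}$$

### 4.2 Equivalence of the QOP and its relaxation

**Theorem 4.1.** *In this setting, put $\widetilde C_r=C_r\setminus\{k_r\}$. Suppose that each clique $C_r$, with its assigned constraints, satisfies one of the following conditions.*

(a) *The constraints are equalities whose forms are nonnegative when $x_{P\cap C_r}\ge0$. All nonnegative combinations of $R^r$ and the constraint matrices are decomposable, as is automatic when $|C_r|\le4$.*

(b) *We have $k_r\in P$. The equalities have $Q^p\succeq0$, and the inequalities have $Q^p_{\widetilde C_r}\succeq0$. The function $f_r$ can be written as a two-sided form with a matrix $M$ such that $M_{\widetilde C_r}\succeq0$, and with $\alpha_i,\beta_i\in[0,\infty]$.*

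(c) *We have $k_r\in P$, and $R^r$ and the constraint matrices are diagonal.*

*Then $\zeta(\mathbb{DNN}_P)=\zeta(\Gamma_P)=\eta_1^+$.*

*Proof.* We first show $\zeta(\Gamma_P)\le\eta_1^+$. Suppose $\eta_1^+<\infty$, and set $x_1=1$. For $r=1,\dots,\ell$, extend $x$ to a point of $\Omega_r$ at which (1) is tight up to $\varepsilon$. For $r\ge2$ the right side of (1) is finite, because it occurs in the value already chosen for the parent. Summing over $r$ gives $x^TQ^0x\le\eta_1^++\ell\varepsilon$.

Conversely, let $X=G(s)$ be feasible for $\mathrm{COP}(\mathbb{DNN}_P)$. Choose a self-dual $K$ containing $s_i$ for all $i\in P$. We claim that for each $r$ there are finitely many $t^k\in\Omega_r$ with
$$\sum_kf_r(t^k)\le(f_r)_K(s),\qquad\sum_k(t^k_{k_r})_\pm^2=\|(s_{k_r})_\pm\|^2.\tag{2}$$

In case (a), use Lemma 3.5. Each $t^k$ satisfies the equalities, because nonnegative terms with a nonpositive sum vanish.

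In case (b), let $e=s_{k_r}/\|s_{k_r}\|$, or $e=0$ if $s_{k_r}=0$. Take the single point $t_i=\langle s_i,e\rangle$. The matrix $X_{C_r}-tt^T$ is positive semidefinite, and its row $k_r$ is zero. Since $e\in K$, we also have $(t_i)_\pm\le\|(s_i)_\pm\|$. These two facts give $t\in\Omega_r$ and (2).

In case (c), take the single point $t_i=\pm\|s_i\|$. Among the signs for which $(s_i)_\pm\ne0$, choose the one with the smaller coefficient in the separable form $f_r$. This proves the claim.

Put $m_r=\eta_r^+\|(s_{k_r})_+\|^2+\eta_r^-\|(s_{k_r})_-\|^2$. By (1) and (2),
$$m_r\le\langle R^r,X\rangle+\sum_{j\text{ child of }r}m_j .$$
Downward induction shows that every $m_r$ is finite. Summing gives $\eta_1^+=m_1\le\langle Q^0,X\rangle$. ∎

For $P=N$, and under the boundedness assumption above, conditions (a)–(c) include cases (iii)–(v) of [11, Theorem 4.5].

The matrix completion method of [11] fails with free linking variables. Take $P=\{1,3\}$ and the equations $x_1=x_2$ and $x_2=-x_3$. With $x_1=1$, this QOP is infeasible. Yet $x=(1,1,-1)$ gives a feasible point of the clique-wise relaxation on $\{1,2\}$ and $\{2,3\}$. The inequality $X_{13}\ge0$, which belongs to neither clique, is essential.

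## 5 Necessary and sufficient conditions

### 5.1 Rank bounds

Let $\rho$ assign a nonnegative integer to each subset of $N$. The data *obey* $\rho$ if every linear combination $A$ of them satisfies $\operatorname{rank}A_{S,N\setminus S}\le\rho(S)$ for all $S$.

**Theorem 5.1.** *The identity $\zeta(\mathbb{DNN}^n)=\zeta(\mathbb{CPP}^n)$ holds for all data obeying $\rho$ if and only if every five-element set $U$ admits a set $S$ with $\rho(S)<\min\{|U\cap S|,|U\setminus S|\}$.*

*Proof.* Sufficiency follows from Lemma 2.2(ii) and Theorem 3.6.

If the condition fails for $U$, all data supported on $U$ obey $\rho$. Let $Q^0$ be the Horn matrix on $U$, and impose no homogeneous constraints. Then $\zeta(\mathbb{CPP}^n)\ge0$, while some DNN matrix $X$ has $\langle Q^0,X\rangle<0$. Increasing $X_{11}$ slightly and rescaling makes $X$ feasible. ∎

### 5.2 Grouped variables and an obstruction

A *grouping* over a set $V$ divides the variables into vectors $x_v$ $(v\in V)$, each with one to three components. It also fixes nonzero linear forms $t_v=a_v^Tx_v$. A *lift* of $M\in\mathbb S^V$ is the matrix of a form
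$$t^TMt+\sum_vx_v^TB_vx_v,$$
where the symmetric matrices $B_v$ are arbitrary.

**Lemma 5.2.** (i) *Every lift of a transferable matrix is transferable.*

(ii) *Let $f$ be a two-sided form with matrix $M$, let $K\subset H$ be self-dual, and let $s\in H^V$. There are a grouping $t=Lx$, a lift $Q$ of $M$ and a DNN matrix $X$ such that*
$$x^TQx\ge f(Lx)\ \ (x\ge0),\qquad X_{11}=1,\qquad LXL^T=G(s),\qquad\langle Q,X\rangle=f_K(s).$$

*Proof.* (i) Replace the indices $v$ by their groups, one at a time. Each step creates an off-diagonal block $a_vb^T$. If $b=0$, the new matrix is a direct sum of transferable matrices. Otherwise Lemma 3.3 applies: $A'$ has order at most 4, and $A''$ is the previous matrix up to its diagonal.

(ii) Use groups $(y_v,z_v)$ with $t_v=y_v-z_v$. Add $x_1$ to one group with coefficient zero. Choose $\gamma$ so that all $\alpha_v+\gamma$ and $\beta_v+\gamma$ are nonnegative, and let
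$$x^TQx=t^T(M-\gamma I)t+\sum_v\big((\alpha_v+\gamma)y_v^2+(\beta_v+\gamma)z_v^2\big).$$
The inequality follows from $y_v\ge(t_v)_+$ and $z_v\ge(t_v)_-$. Let $X$ be the direct sum of $1$ and the Gram matrix of the vectors $(s_v)_+$ and $(s_v)_-$. ∎

For a subspace $W\subset\mathbb R^V$, let $W\otimes H$ be the set of $s\in H^V$ that satisfy the linear equations of $W$. Call $W$ *obstructed* if some separable two-sided form $\phi$ is nonnegative on $W$, while $\phi_K(s)<0$ for some $K$ and some $s\in W\otimes H$.

Adding $\varepsilon\|t\|^2$, we may assume that $\phi>0$ on $W\setminus\{0\}$. Compactness of the unit sphere then gives the following penalty principle.

**(P)** Let $q$ be a quadratic form that is nonnegative on a subspace $W'\supset W$ and vanishes there exactly on $W$. Then $\phi+\lambda q\ge0$ on $W'$ for large $\lambda$, while $(\phi+\lambda q)_K(s)=\phi_K(s)<0$.

**Lemma 5.3.** *A two-dimensional subspace on which five of the coordinates are pairwise linearly independent is obstructed.*

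*Proof.* Choose parameters $(u,w)$ on the subspace so that these coordinates are nonzero multiples of $w$ and of $l_k=u-\tau_kw$, where $0<\tau_1<\dots<\tau_4$. Put $c_k=\prod_{j\ne k}(\tau_j-\tau_k)^{-1}$. These numbers have signs $+,-,+,-$. Third divided differences of quadratics vanish, so $\sum_kc_kl_k^2=0$.

Consider the quadratic B-spline
$$b(u,w)=\sum_kc_k(l_k)_+^2.$$
The function $b(\cdot,1)$ is continuously differentiable and vanishes outside $[\tau_1,\tau_4]$. It equals $c_1l_1^2$ on $[\tau_1,\tau_2]$ and $|c_4|l_4^2$ on $[\tau_3,\tau_4]$. On $[\tau_2,\tau_3]$ it is a quadratic whose derivative passes from positive to negative, so it is concave there.

Hence $0\le b\le\kappa w^2$ for $w\ge0$ and some constant $\kappa$. Since $b(-u,-w)=-b(u,w)$, the function $\phi=b+\kappa w_-^2$ is nonnegative on the whole subspace. It is the restriction of a separable two-sided form.

Now consider the quadratic form
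$$F(u,w,y)=\sum_{k=1,3}c_k(l_k+y_k)^2+\sum_{k=2,4}|c_k|(y_k^2-2y_kl_k).$$
Its minimum over $y\ge0$ is $b(u,w)$, so it is copositive. Suppose that its matrix is $R+E$, with $R\succeq0$ and $E$ entrywise nonnegative. At each nonnegative zero $z$ of $F$, we have $Rz=0$, and $E$ vanishes on $\operatorname{supp}z\times\operatorname{supp}z$.

For $u>\tau_4w>0$, the choice $y=(0,l_2,0,l_4)$ gives a zero. Thus $E_{y_4u}=E_{y_4w}=0$.

For $0<u<\tau_1w$, the choice $y=(-l_1,0,-l_3,0)$ gives a zero $z$. Row $y_4$ of $(R+E)z=Ez$ then gives
$$|c_4|\,l_4=E_{y_4y_1}l_1+E_{y_4y_3}l_3 .$$
This holds on an open set, hence identically. For $w=1$ and $\tau_3<u<\tau_4$, however, the left side is negative and the right side is nonnegative. So $F$ is not SPN.

By duality and Lemma 2.3, $F$ is negative at some vectors $u,w,y_1,\dots,y_4$ in a self-dual cone $K$. The distance formulas of Section 2.3 give
$$\|l_k+y_k\|^2\ge\|(l_k)_+\|^2,\qquad \|y_k\|^2-2\langle y_k,l_k\rangle\ge-\|(l_k)_+\|^2 .$$
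Since $w_-=0$, we obtain $\phi_K\le F<0$ at these vectors. ∎

The graph of $F$ consists of four triangles with a common edge. Drury [6] first showed that this graph supports a copositive matrix that is not SPN.

### 5.3 Signed graphs

Let $\mathcal G$ be a graph on $V$ with positive and negative edges. Two vertices may be joined by one edge of each sign. A matrix $M$ *conforms* to $\mathcal G$ if each nonzero off-diagonal entry has the sign of an edge in its position.

*Switching* at a vertex reverses the signs of its edges. A subgraph is *balanced* if switchings make all its edges negative.

**Theorem 5.4.** *The following statements are equivalent.*

(i) *Every block of $\mathcal G$ has at most 4 vertices or is balanced.*

(ii) *For every grouping over $V$, we have $\zeta(\mathbb{DNN}^n)=\zeta(\mathbb{CPP}^n)$ whenever $Q^p$ $(p\in\{0\}\cup I_{\rm ineq})$ and $\pm Q^p$ $(p\in I_{\rm eq})$ are lifts of matrices conforming to $\mathcal G$.*

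*Proof.* Under (i), conforming matrices are decomposable by Lemma 2.2(i). Proposition 3.4, Lemma 5.2(i) and Theorem 3.6 give (ii).

Conversely, let $\mathcal B$ be an unbalanced block with at least 5 vertices. It contains a subgraph $\mathcal B_0$ that is a cycle of length at least 5 or a $K_{2,3}$. Indeed, it has a cycle of length at least 4, and an ear of a 4-cycle through a fifth vertex produces one of these subgraphs.

We find an unbalanced 2-connected subgraph $\mathcal B'\supset\mathcal B_0$ and an edge $e$ such that $\mathcal B'-e$ is balanced.

- If $\mathcal B_0$ is an unbalanced cycle, take $\mathcal B'=\mathcal B_0$ and any edge $e$.
- If $\mathcal B_0$ is an unbalanced $K_{2,3}$, two of its three paths have the same parity of positive edges. Take $\mathcal B'=\mathcal B_0$ and $e$ on the third path.
- If $\mathcal B_0$ is balanced, extend it to a maximal balanced 2-connected subgraph of $\mathcal B$. Add an ear, possibly a single edge, and take $e$ on that ear.

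Switching at $v$ amounts to replacing $a_v$ by $-a_v$. We may therefore assume that $e$ is the only positive edge of $\mathcal B'$.

By the $st$-numbering theorem [13], the vertices of $\mathcal B'$ can be numbered $1,\dots,m$ so that $e$ joins $1$ and $m$, and every other vertex has a smaller and a larger neighbour. Each edge of $\mathcal B'-e$ then lies on an increasing path from $1$ to $m$. Summing such paths gives a flow $g$ that is positive on all these edges.

Give the edge $ij$, $i<j$, the weight $\omega_{ij}=g_{ij}/(j-i)$, and let
$$\mathcal E(t)=\sum_{ij\in\mathcal B'-e}\omega_{ij}(t_i-t_j)^2 .$$
By flow conservation, the vector $h_i=i$ is harmonic at $2,\dots,m-1$. For fixed $t_1$ and $t_m$, the unique minimizer of $\mathcal E$ is therefore affine in $i$. Hence
$$q(t)=\mathcal E(t)-\frac{\mathcal E(h)}{(m-1)^2}(t_1-t_m)^2+\sum_{v\notin\mathcal B'}t_v^2$$
is positive semidefinite. Its kernel consists of the vectors with $t_i=\xi+i\theta$ on $\mathcal B'$ and $t_v=0$ elsewhere. Its matrix conforms to $\mathcal G$.

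Since $m\ge5$, this kernel is obstructed by Lemma 5.3. By (P), there is a two-sided form $f\ge0$ with a conforming matrix and with $f_K(s)<0$. Lemma 5.2(ii) provides an objective for which $\zeta(\mathbb{DNN}^n)<0\le\zeta(\mathbb{CPP}^n)$. ∎

A graph without sign restrictions is the case where every edge is doubled. Then (i) says exactly that the graph lies in a block-clique graph with cliques of size at most 4.

### 5.4 Linear equations

The last characterization concerns an individual constraint matrix. We use two standard facts about matroids [16, Chapter 8].

- Every matroid is built from its 3-connected minors by direct sums and 2-sums.
- Every 3-connected matroid with at least 5 elements has one of $U_{2,5}$, $U_{3,5}$, $M(K_4)$ and the whirl $\mathcal W^3$ as a minor. This follows from Tutte's wheels-and-whirls theorem. The list is closed under duality.

**Theorem 5.5.** *For a real matrix $F$ with columns indexed by $V$, the following statements are equivalent.*

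(i) *The column matroid of $F$ has none of $U_{2,5}$, $U_{3,5}$, $M(K_4)$ and $\mathcal W^3$ as a minor.*

(ii) *For every grouping over $V$, we have $\zeta(\mathbb{DNN}^n)=\zeta(\mathbb{CPP}^n)$ whenever one constraint is $\|Ft\|^2=0$ and all other data are block diagonal with respect to the groups.*

*Proof.* Assume (i). Let $\Pi$ be the orthogonal projector onto the row space of $F$, and let $r$ be the rank function of the columns. Replacing $F^TF$ by $\Pi$ changes neither feasible set.

For a partition $(S,T)$ of $V$, we have $\Pi_{S,T}\Pi_{S,T}^T=\Pi_S-\Pi_S^2$. The matrix $\Pi_S$ has rank $r(S)$, and its eigenvalue 1 has multiplicity $r(V)-r(T)$. Thus
$$\operatorname{rank}\Pi_{S,T}=r(S)+r(T)-r(V).$$
In particular, $\Pi$ is a direct sum over the components of the matroid.

Each component is built by 2-sums from matroids with at most 4 elements. Form a tree with a node for each summand, an edge for each 2-sum and a leaf for each element. Its degrees are at most 4, and each edge defines a partition with $r(S)+r(T)-r(V)\le1$. By Lemma 2.2(iii) and Proposition 3.4, all multiples of $\Pi$ are transferable. Every combination of the data is a lift of such a multiple, so (ii) follows from Lemma 5.2(i) and Theorem 3.6.

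Now suppose that (i) fails. By Lemma 5.2(ii), it suffices to show that $W=\ker F$ is obstructed. A subspace $W$ is obstructed in each of the following cases.

1. Its image under the deletion of a coordinate is obstructed. The same form works for $W$, and $s$ extends to an element of $W\otimes H$.
2. The subspace $W\cap\ker l$ is obstructed, where $l$ is a linear form whose square agrees on $W$ with a linear combination of the $t_v^2$. Apply (P) to that combination.

The coordinates $t_v$, viewed as functionals on $W$, represent the dual matroid, which also has a listed minor. Case 1 handles deletion. Case 2 with $l=t_v$, followed by case 1, handles contraction. So we may assume that the coordinates represent one of the four listed matroids.

For $U_{2,5}$, Lemma 5.3 applies. In the other cases $\dim W=3$, and the coordinates are distinct points of the projective plane of $W^*$. By linear duality, $l^2$ lies in the span of the $t_v^2$ exactly when every conic through all these points passes through $l$. We can choose such an $l$ that lies on no line joining two of the points:

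- For $M(K_4)$ and $\mathcal W^3$, three distinct lines each contain three of the points. No conic contains all the points, so a generic $l$ works.
- For $U_{3,5}$, the five points lie on a unique conic, which is nondegenerate. Take a sixth real point on it.

The coordinates are then pairwise independent on the plane $W\cap\ker l$. Lemma 5.3 and case 2 complete the proof. ∎

## 6 Examples of QOPs

### 6.1 Dense objective matrices

Let $A_{ij}=p_iq_j$ for $i<j$, with an arbitrary diagonal. Each cut between $\{1,\dots,k\}$ and its complement has rank at most 1, so Lemma 2.2(ii) applies. Hence $A$ is copositive if and only if it is SPN.

Suppose that $n\ge5$ and that $p_i$ and $q_i$ have sign $(-1)^i$. Then the graph of $A$ is complete, and every row has off-diagonal entries of both signs. Neither the graph criteria of [8, 11, 17] nor the ordering criteria of [2] apply.

### 6.2 A QOP with linear and complementarity constraints

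Consider a storage level $\sigma_j$ of unrestricted sign, with nonnegative inflow $u_j$ and outflow $v_j$:
$$\inf\Big\{\sum_{j=1}^Tq_j(\sigma_{j-1},u_j,v_j):\ x_1=1,\ \sigma_0=cx_1,\ \sigma_j=a_j\sigma_{j-1}+u_j-v_j,\ u_jv_j=0\Big\}.$$
Each $q_j$ is a quadratic form that is nonnegative on $\mathbb R\times\mathbb R^2_+$ but need not be convex.

The cliques $\{x_1,\sigma_0\}$ and $\{\sigma_{j-1},u_j,v_j,\sigma_j\}$ satisfy Theorem 4.1(a), and $f_r\ge0$ on $\Omega_r$. Eliminating the levels gives a QOP in $2T+1$ nonnegative variables whose sparsity graph is in general complete. Its DNN relaxation has the exact optimal value for every $T$.

### 6.3 Nonconvex network flows

Let $F$ be a node-arc incidence matrix. Only $M(K_4)$ among the four minors in Theorem 5.5 is graphic. So statement (ii) of that theorem holds exactly when the network has no $K_4$ minor.

For instance, take a two-terminal series-parallel network, directed from source to sink, with a return arc carrying $x_1=1$. Minimize $\sum_ec_ex_e^2$ over nonnegative flows, with coefficients of arbitrary signs. The only flow with $x_1=0$ is zero, so Lemma 2.4 applies. The DNN relaxation therefore has the exact optimal value.

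## 7 Concluding remarks

A cut vertex gives an off-diagonal block of rank one, and this rank property is enough for the equivalence of the DNN and CPP relaxations. Section 5 determines exactly which rank bounds guarantee the equivalence, and which signed graphs and linear systems do so for grouped variables.

Decomposability is not necessary for a single matrix to be SPN. Theorem 3.6 complements the results on cycles [17] and ordered matrices [2] and does not contain them. We leave open the description of all transferable matrices.
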